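# A Square-Root Barrier for the Termination of Proximity Graph Search in Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A proximity graph (PG) is searched by greedy routing or beam search, which stop when no unexplored candidate remains. For data of constant doubling dimension, Li, Yan and Lu showed that greedy routing on their $\alpha$-convergent graph stops in time poly-logarithmic in the aspect ratio when the query is close to a data point. We show that this cannot be extended to all queries, or to a beam of size two, by any choice of graph.

For every $\epsilon>0$, there are a constant $m$ and sets of at most $n$ points in $\mathbb R^m$, with polynomial aspect ratio, on which the search takes $n^{1/2-\epsilon}$ time in the worst case. This holds on every PG, of any size, on which greedy routing has a constant approximation ratio from all entry points. With a beam of size at least two, the hard query lies next to a data point. The exponent $1/2$ is optimal for constant beam size.

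We also determine, up to a factor $n^{\epsilon}$, how the hops of greedy routing trade off against graph size in the same setting. For integer intrinsic dimension $d\ge3$ and average degree $D\le n^{1-2/d}$, the answer is $\sqrt{n/D^{d/(d-2)}}$. For $d\le2$, near-linear size allows $O(\log n)$ hops.

## 1 Introduction

Let $P$ be a set of $n$ points in a metric space with distance $\delta$. A *nearest neighbor* (NN) query asks for the point $v^*\in P$ closest to a given point $q$. A point whose distance to $q$ is at most $c\cdot\delta(q,v^*)$ is a *$c$-approximate nearest neighbor* ($c$-ANN).

Widely used indexes for these queries [2, 3] store a directed graph on $P$, called a *proximity graph* (PG). The search keeps a queue of the $L$ best points seen so far. In each *hop* it explores the best unexplored point of the queue, and it stops when none is left. This is *beam search*, and the case $L=1$ is *greedy routing*. The search may *reach* a good answer long before it *stops*, and its running time is determined by the latter. This paper asks how soon a well-chosen graph can make it stop.

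### 1.1 Existing Guarantees and Their Limitations

Suppose that $P$ has constant doubling dimension, minimum distance 1 and diameter $\Delta$. Indyk and Xu [4] proved that greedy routing on the slow preprocessing version of Vamana reaches an ANN within $O(\log\Delta)$ hops. Lu and Tao [5] obtained the same guarantee with near-linear construction time. Their query algorithm aborts the routing once a preset budget is spent.

Li, Yan and Lu [1] introduced the *$\alpha$-convergent graph* ($\alpha$-CG). If $\delta(q,v^*)\le\tau$ for a constant $\tau$, greedy routing on the $\alpha$-CG arrives at $v^*$, and hence stops, in $O(\log^2\Delta)$ time. For other queries, they prove that it reaches an ANN in that time. Their search algorithm has no budget, so its running time on those queries is left open. The analysis also concerns only $L=1$, whereas reporting several neighbors, as their experiments do, needs $L\ge2$.

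**Motivation.** Does the search stop in poly-logarithmic time on all queries? Does it do so for $L=2$ when $\delta(q,v^*)\le\tau$? If the $\alpha$-CG fails, can another pruning rule, or a much denser graph, succeed?

**Table 1.** Worst-case bounds for a search that runs until it stops, on admissible PGs in $\mathbb R^m$. Upper bounds hold for every constant $m$, and lower bounds for a constant $m$ depending on $\epsilon$ and $d$. The notation $\tilde O$ hides factors poly-logarithmic in $n\Delta$.

| Setting | Measure | Lower bound | Upper bound |
|---|---|---|---|
| $L=1$, $\delta(q,v^*)\le\tau$ | time | – | $O(\log^2\Delta)$ [1] |
| $L=1$, all queries | time | $n^{1/2-\epsilon}$ | $\tilde O(\sqrt n)$ |
| constant $L\ge2$, $\delta(q,v^*)\le\tau$ | time | $n^{1/2-\epsilon}$ | $\tilde O(\sqrt n)$ |
| $L=1$, all queries, $d\le2$, $\tilde O(n)$ edges | hops | – | $O(\log n)$ |
| $L=1$, all queries, integer $d\ge3$, $\tilde O(nD)$ edges, $D\le n^{1-2/d}$ | hops | $n^{-\epsilon}\sqrt{n/D^{d/(d-2)}}$ | $\tilde O\big(\sqrt{n/D^{d/(d-2)}}\big)$ |

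### 1.2 Our Contributions

Our lower bounds apply to all *admissible* PGs: those on which greedy routing, from every entry point, returns a constant-factor ANN of every query very close to $P$ (Definition 1). The $\alpha$-CG, slow preprocessing Vamana, the $\tau$-monotonic graph [6] and the graphs of [5] are admissible.

**A lower bound on the running time.** All three questions have negative answers. There are point sets in constant-dimensional Euclidean space on which every admissible PG needs $n^{1/2-\epsilon}$ time for some query, whatever its size and entry point (Theorem 4). For $L\ge2$, that query is within distance $1/n$ of a data point. On the $\alpha$-CG, raising $L$ from 1 to 2 thus raises the number of hops on such a query from $O(\log n)$ to $n^{1/2-\epsilon}$. To our knowledge, earlier polynomial lower bounds on Euclidean PG search either concern particular constructions or need a dimension that grows with $n$.

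**A trade-off between edges and hops.** Hops model disk accesses and are a main performance measure in [1]. For data of integer intrinsic dimension $d\ge3$, we show that an admissible PG with $nD$ edges can need $n^{-\epsilon}\sqrt{n/D^{d/(d-2)}}$ hops (Theorem 5).

**Matching constructions.** For constant ambient dimension and polynomial aspect ratio, both bounds are tight up to their $n^\epsilon$ factors, the first for constant $L$ and the second for $L=1$ (Theorem 9). The matching graphs keep the accuracy guarantees of the $\alpha$-CG. With near-linear size, greedy routing can be made to stop in $O(\log n)$ hops when $d=2$, but may need almost $\sqrt n$ hops when $d=3$.

## 2 Preliminaries

### 2.1 Problem Setting and Basic Notations

As in [1], we scale $P$ to have minimum distance 1, so its diameter $\Delta$ is its aspect ratio. We assume $\Delta\ge2$, and logarithms have base 2. The closed ball with center $p$ and radius $r$ is $B(p,r)$. The parameters $\alpha>1$, $\tau\ge1$, $c\ge1$, $\epsilon\in(0,1/2)$, $d$ and $m$ are constants.

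Given a query, one point is *better* than another if it is closer to the query. Ties are broken by a fixed order on $P$.

### 2.2 Proximity Graphs

A PG is a directed graph whose vertex set is exactly $P$. We study the search procedure of [1].

> **Algorithm 1: beam search** (graph $G$, query $q$, entry point $s$, queue size $L$)
> 1. Set $Q=\{s\}$.
> 2. While $Q$ has an unexplored point, let $u$ be the best one. Mark $u$ explored, add its out-neighbors to $Q$, and keep only the $L$ best points of $Q$.
> 3. Return the best point or points of $Q$.

The explored points are the *hop vertices*. The *cost* of a search is their total out-degree, which is the measure of running time in [1]. A point is *evaluated* if it is $s$ or an out-neighbor of an explored point. After each hop, $Q$ consists of the $L$ best evaluated points, or all of them if there are fewer.

**Definition 1 (admissible PG).** A PG is *$c$-admissible* if greedy routing from every entry point returns a $c$-ANN of every query with $\delta(q,v^*)\le1/c$.

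**Definition 2 (convergent PG).** A PG is *$(\alpha,\tau)$-convergent* if, whenever $p\ne u$ and $(p,u)$ is not an edge, $p$ has an out-neighbor $v$ with
$$\delta(p,u)>\alpha\,\delta(u,v)+(\alpha+1)\tau .$$

The $\alpha$-CG is convergent by its pruning rule, and adding edges preserves the property. It is the only property used in [1] to prove accuracy and to bound hops. In particular, on a convergent PG, greedy routing from any entry point finds $v^*$ in $O(\log_\alpha\Delta)$ hops if $\delta(q,v^*)\le\tau$ [1, Lemmas 2 and 5]. So convergent PGs are admissible.

### 2.3 Intrinsic Dimension

Our exponents depend on the dimension, so we use the packing form of the doubling condition.

**Definition 3.** A set $P$ is *$d$-dimensional* if, for a fixed constant $C_0$ and all $r'\ge r>0$, a ball of radius $r'$ contains at most $C_0(r'/r)^d$ points of $P$ with pairwise distances at least $r$.

Subsets of $\mathbb R^d$ and sets of doubling dimension $d$ are $d$-dimensional. Conversely, a $d$-dimensional set has constant doubling dimension. Its $\alpha$-CG therefore has maximum out-degree $O(\log\Delta)$ [1, Lemma 4].

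## 3 The Hard Instances

Our point set is a slightly perturbed grid, together with one extra point. A hard query confines the search to a thin tube winding through the grid. The tube has only a constant number of parameters, so it can be realized in constant dimension. Nevertheless, no graph can predict where it goes.

### 3.1 A Random Tube

Fix an integer $d\ge3$, and let $n$ be sufficiently large. Let $k$ be the least even integer with $k\ge20d/\epsilon$, so that $(d-1)(3/4)^k<1$. Put
$$w=\lceil n^{1/k}\rceil,\qquad K=(120kw^3)^{d-1}=O(n^{3\epsilon/20}).$$

A parameter $Y\ge1$ controls the shape of the grid. Let $R$ be the least odd integer with $W:=R^{d-1}\ge\sqrt{nY}$. Let $\ell$ be the largest integer with $(2\ell+1)(R+1)^{d-1}<n$. We only use values of $Y$ for which $\ell\ge R$. Then
$$W=\Theta(\sqrt{nY}),\qquad \frac{n}{2^{d+1}W}\le\ell\le\frac nW. \tag{1}$$

The grid is
$$V=\{(t,y): t\in\{-\ell,\dots,\ell\},\ y\in\{0,\dots,R\}^{d-1}\}.$$
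Its *left half* has $t\le0$ and its *right half* has $t\ge1$. Two vertices at distance 1 are *grid neighbors*.

**The serpentine path.** The serpentine path of $\{0,\dots,w-1\}$ lists these numbers in order. The path of $\{0,\dots,w-1\}^{i+1}$ joins $w$ copies of the $i$-dimensional path, alternately forward and backward, with last coordinates $0,\dots,w-1$.

Let $\varphi(0)=0,\varphi(1),\dots,\varphi(w^k-1)$ be the $k$-dimensional path, and interpolate $\varphi$ linearly. It has two properties.

- **(S1)** $\|\varphi(u)-\varphi(u')\|_\infty\ge\frac12\min\{|u-u'|,1\}$. Indeed, the two points lie on the same unit edge, on consecutive edges, or on disjoint edges. Disjoint lattice edges are at $\ell_\infty$-distance at least 1.
- **(S2)** For integers $j,j'$, the points $\varphi(j)$ and $\varphi(j')$ agree in coordinates $i+1,\dots,k$ if and only if $\lfloor j/w^i\rfloor=\lfloor j'/w^i\rfloor$. This follows by induction on $k$.

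**The tube.** Choose vectors $b,a_1,\dots,a_k\in\mathbb Z^{d-1}$ with independent coordinates. Those of $b$ are uniform integers in $[0,R/2]$, and those of each $a_i$ are uniform integers in $[0,R/(2kw)]$. For integers $0\le t\le\ell$, define
$$\gamma(t)=b+\sum_{i=1}^k\varphi_i(t/R)\,a_i .$$
Then $\gamma(0)=b$, $\gamma(t)\in[0,R]^{d-1}$, and $\|\gamma(t+1)-\gamma(t)\|_\infty\le1/4$. The vector $R\gamma(t)$ is integral. Since $R$ is odd, no coordinate of $\gamma(t)$ lies halfway between two consecutive integers.

On the right half, let
$$g(t,y)=\sum_{j=1}^{d-1}(y_j-\gamma_j(t))^k-t .$$
The *tube* $\Gamma$ is the set of right-half vertices with $g<0$. Since $\ell\le w^k$,
$$(t,y)\in\Gamma\ \Longrightarrow\ \|y-\gamma(t)\|_\infty\le w. \tag{2}$$

Our queries will rank the grid by the function
$$f(t,y)=\begin{cases}t^2+\|y-b\|_2^2&\text{if }t\le0,\\ n^2\,(2R^kg(t,y)+1)&\text{if }t\ge1.\end{cases}$$
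Because $R^kg$ is an integer, $f$ is negative on $\Gamma$, lies in $[0,n^2)$ on the left half, and is at least $n^2$ elsewhere. So the tube beats the left half, which beats the rest.

**Lemma 1.** *Let $x^*=(\ell,y^*)$, where $y^*$ is the lattice point closest to $\gamma(\ell)$. Every vertex other than $x^*$ has a grid neighbor with a strictly smaller value of $f$.*

*Proof.* A left-half vertex other than $(0,b)$ improves by stepping towards $(0,b)$. The vertex $(0,b)$ has the neighbor $(1,b)$, which is in $\Gamma$ because $g(1,b)\le(d-1)4^{-k}-1<0$.

Now let $t\ge1$. If $|y_j-\gamma_j(t)|>1/2$ for some $j$, moving $y_j$ one step towards $\gamma_j(t)$ decreases $g$. Otherwise $y$ is the unique lattice point closest to $\gamma(t)$. In that case either $(t,y)=x^*$, or $t<\ell$ and
$$g(t+1,y)\le(d-1)(3/4)^k-t-1<-t\le g(t,y).\qquad\square$$

We will use one estimate repeatedly. Suppose that $0<\lambda\le1$, and that reals $\lambda_1,\dots,\lambda_k$ satisfy $|\lambda_h|\ge\lambda$ for some $h$. For any fixed vector $u$,
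$$\Pr\Big[\big\|u-\textstyle\sum_i\lambda_ia_i\big\|_\infty\le2w\Big]\le\Big(\frac{10kw^2}{\lambda R}\Big)^{d-1}, \tag{3}$$
even after conditioning on all the random vectors except $a_h$. Indeed, each coordinate of $a_h$ has more than $R/(2kw)$ possible values, and at most $4w/\lambda+1\le5w/\lambda$ of them qualify.

**Lemma 2.** *Let $x=(t,y)$ and $x'=(t',y')$ lie in the right half.*

1. *If $t>R/2$, then $\Pr[x\in\Gamma\mid b]\le K/W$.*
2. *If $r=|t-t'|\ge1$, then $\Pr[x,x'\in\Gamma]\le K/(W\min\{r,R\}^{d-1})$.*

*Proof.* For part 1, (S1) gives $\|\varphi(t/R)\|_\infty\ge1/4$. Apply (2), and (3) with $\lambda=1/4$.

For part 2, the event implies that $\gamma(t')-\gamma(t)$ is within $2w$ of $y'-y$ in every coordinate. This condition involves only the $a_i$. By (S1) and (3), it has probability at most $(20kw^2/\min\{r,R\})^{d-1}$. Given the $a_i$, the choice of $b$ puts $x$ in $\Gamma$ with probability at most $(6w/R)^{d-1}$, by (2). Multiply the two bounds. $\square$

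### 3.2 The Point Set

We turn $f$ into a Euclidean distance by the standard linearization of polynomials [21].

**Lemma 3.** *For some $m=2^{O(d/\epsilon)}$, there is a $d$-dimensional set $P=\{p_x:x\in V\}\cup\{z\}\subset\mathbb R^m$ with aspect ratio $O(n^3)$. It does not depend on the random choices, and it has the following properties.*

1. *Every $c$-admissible PG on $P$ contains the edge $(p_x,p_{x'})$ for all grid neighbors $x,x'$.*
2. *For every outcome $f$, there are two queries whose distance to $p_x$ is a strictly increasing function of $f(x)$. For the* far query*, $z$ is the farthest data point. The* near query *is within distance $1/n$ of $z$, which is its NN. The same holds for the mirror image $(t,y)\mapsto f(-t,y)$.*

*Proof.* List the monomials of degree at most $k$ in the $d+k$ integer coordinates of $(t,y,R\varphi(|t|/R))$. Let $\Phi(x)$ have three slots, one for each sign of $t$. The slot for the sign of $t$ holds this list, and the other two are zero.

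Let $F=1+\max f$. For each sign of $t$, the function $f-F$ is an integer combination of the monomials. Hence
$$f(x)-F=\langle u_f,\Phi(x)\rangle$$
for an integer vector $u_f$, and likewise for the mirror image. Some integer $A=n^{O(1)}$ bounds the norms of all the vectors $u_f$ and $\Phi(x)$.

Set $\eta=1/(4nA)$ and $Z=4n^3$. Let $z$ be the origin, and let
$$p_x=\Big(x,\ \eta\Phi(x),\ \sqrt{Z^2-\|x\|^2-\eta^2\|\Phi(x)\|^2}\Big).$$
Since $\|x\|\le n$, the last coordinate lies in $[Z-1/(2n),Z]$. Therefore
$$\|x-x'\|\le\|p_x-p_{x'}\|\le\|x-x'\|+1/n .$$
So $P$ is $d$-dimensional, with $C_0$ depending only on $d$, and has aspect ratio $O(n^3)$. Rescaling to minimum distance 1 only shrinks distances and does not affect the arguments below.

For part 1, let $\theta=1/(4c)$ and $q=(1-\theta)p_{x'}+\theta p_x$. Then $\delta(q,p_{x'})\le1/c$ and $\delta(q,p_x)<1$. Projecting on the first $d$ coordinates shows that every other grid point is at distance at least 1 from $q$. The point $z$ is also farther than 1. Thus only $p_{x'}$ is better than $p_x$. Their distances to $q$ have ratio $4c-1>c$, so greedy routing cannot stop at $p_x$. The edge must be present.

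For part 2, let $q=(0,-\mu u_f,0)$ with $\mu>0$. Then
$$\|p_x-q\|^2=\|z-q\|^2+Z^2+2\mu\eta\,(f(x)-F).$$
Taking $\mu=1/(nA)$ gives the near query. Taking $\mu=Z^2/\eta$ gives the far query, because $f(x)-F\le-1$. $\square$

From now on we identify $x$ with $p_x$.

### 3.3 Theoretical Analysis

We prove the following two theorems.

**Theorem 4.** *For all $\epsilon$ and $c$, there is a constant $m$ with the following property. For every large $n$, there is a set $P\subset\mathbb R^m$ of at most $n$ points, with aspect ratio $O(n^3)$, such that for every $c$-admissible PG on $P$, every entry point and every queue size $L$, some query has cost at least $n^{1/2-\epsilon}$. If $L\ge2$, the query can be chosen within distance $1/n$ of a data point.*

**Theorem 5.** *For all $\epsilon$, $c$ and integers $d\ge3$, there is a constant $m$ with the following property. Let $n$ be large, and let $D\ge1$ satisfy*
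$$H:=n^{-\epsilon}\sqrt{n/D^{d/(d-2)}}\ \ge\ 1.$$
*There is a $d$-dimensional set $P\subset\mathbb R^m$ of at most $n$ points, with aspect ratio $O(n^3)$, such that for every $c$-admissible PG with at most $nD$ edges and every $L$:*

- *(a) Some entry point and query need at least $H$ hops.*
- *(b) For every entry point, some query needs at least $H$ hops or has cost at least $n^{-\epsilon}\sqrt{nD}$. If $L\ge2$, this query can be chosen within distance $1/n$ of a data point.*

We first show that the search must enter the tube near its beginning. We then bound the cost of traversing the tube, and finally the number of hops.

#### 3.3.1 Entering the Tube

Fix an admissible graph $G$, an entry point $s$ and a queue size $L$. Use the far query, or either query if $L\ge2$. Throughout this subsection, **we count only the hops made until $x^*$ is evaluated**.

Partition the right half into *cells*: cell $j$ contains the vertices with $|t/R-j|<1/2$. A *descent* is the path of greedy routing in the induced subgraph $G[\Gamma]$, started at a tube vertex of cell 0. By Lemmas 1 and 3, every descent ends at $x^*$. Its cost is the total out-degree in $G$ of its vertices other than $x^*$.

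Let $s'=s$ if $s\in V$. If $s=z$, let $s'$ be an out-neighbor of $z$, which exists by admissibility. Passing to mirror images if necessary, we assume that $s'$ is in the left half.

**Lemma 6.** *Let $T_0=W/(8K)$. With probability at least $3/4$, either the cost exceeds $T_0$, or the hop vertices include all the vertices of some descent except $x^*$.*

*Proof.* Call the best evaluated vertex of $V$ the *leader*. Once $s'$ is evaluated, the leader is in the left half or in $\Gamma$. The leader is always in the queue, since only $z$ can beat it, and only when $L\ge2$. Until $x^*$ is evaluated, the leader is also unexplored, since exploring it would have revealed a better grid neighbor.

Hence the search does not stop before evaluating $x^*$, and every hop explores the leader or $z$. It explores $z$ first if $s=z$. Otherwise it explores $z$ only for the near query, immediately after evaluating it.

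Let $u_1,u_2,\dots$ be the hop vertices of the same search on the subgraph induced by the left half and $z$. This sequence depends on the random choices only through $b$. By the preceding paragraph, the real search follows it up to and including the first hop that evaluates a tube vertex. After that hop, the leader stays in $\Gamma$.

Let $U$ be the longest prefix of the sequence whose total out-degree in $G$ is at most $T_0$. Add $z$ to $U$ if its out-degree is at most $T_0$. The set $U$ is determined by $b$ and has at most $2T_0$ out-neighbors. By Lemma 2(1), with probability at least $3/4$, none of them is a tube vertex outside cell 0.

Suppose that this happens and that the cost is at most $T_0$. Then every hop vertex outside $\Gamma$ belongs to $U$. Consider the last vertex to become leader through a hop outside $\Gamma$. It is a tube vertex of cell 0, and each later leader is the best out-neighbor in $\Gamma$ of the previous one. These leaders form the required descent. $\square$

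#### 3.3.2 Running Time

The graph may now have any size. Since the tube has few parameters, its past carries information about its future, and the graph might steer the search to a vertex with just the right shortcut. However, a descent remembers only its current vertex. At the boundary of a stretch of the tube there are few possibilities for that vertex, and we take a union bound over them at every scale.

A *block of level $i$*, for $0\le i\le k$, is the union of the cells $jw^i,\dots,(j+1)w^i-1$ for some $j$. Cells beyond the grid are empty. The blocks form a $w$-ary tree whose root is the right half. The *rim* of a block consists of its first and last cells, and its *core* consists of the other cells. A *jump* is an edge between cells whose indices differ by at least 2. Its endpoints differ by more than $R$ in their $t$-coordinates.

Fix a budget $T$. Out-degrees below always refer to $G$.

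**Definition 4 (bad and spoiled blocks).** A block $\beta$ is *bad* if one of the following holds.

- **(B1)** A tube vertex in the rim, of out-degree at most $T$, has a jump to a tube vertex.
- **(B2)** For some tube vertex in the first or last cell of the core, run greedy routing from it in the subgraph induced by the tube vertices of the core. Some initial segment of this path has total out-degree at most $T$ and has an out-neighbor in $\Gamma\setminus\beta$.

A block is *spoiled* if one of its children is bad.

**Lemma 7.** *Each block is bad with probability at most $4^dK^2RT/W$.*

*Proof.* The rim has at most $2R(R+1)^{d-1}\le2^dRW$ vertices. By Lemma 2(2), both ends of a given jump lie in $\Gamma$ with probability at most $K/W^2$. So (B1) has probability at most $2^dKRT/W$.

For (B2), let $\beta$ have level $i$. By (S2), for every $h>i$, the coordinate $\varphi_h(t/R)$ equals a fixed integer $e_h$ throughout the core. Define the offset
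$$o=b+\sum_{h>i}e_ha_h\ \in\{0,\dots,R\}^{d-1}.$$
For all $t$ we have
$$\gamma(t)=o+\sum_{h\le i}\varphi_h(t/R)\,a_h+\sum_{h>i}\big(\varphi_h(t/R)-e_h\big)a_h. \tag{4}$$
The last sum vanishes on the core. Thus $o,a_1,\dots,a_i$ determine $f$ on the core, and with it all the paths in (B2).

Condition on $a_1,\dots,a_i$, and fix a possible value $o_0$ of $o$. By (2), the paths have at most $2R(2w+1)^{d-1}\le2RK$ starting points. Their initial segments within the budget therefore have a fixed set of at most $2RKT$ out-neighbors.

Let $x'=(t',y')$ be one of these out-neighbors, in the right half and outside $\beta$. If $x'$ is in cell $j'$, then (S2) gives an $h>i$ with $\varphi_h(j')\ne e_h$. Hence $|\varphi_h(t'/R)-e_h|\ge1/2$.

The event "$o=o_0$ and $x'\in\Gamma$" requires the right side of (4), at $t'$ and with $o_0$ in place of $o$, to be within $w$ of $y'$ in every coordinate. This is a condition on $a_{i+1},\dots,a_k$ alone. By (3), it has probability at most $K/W$. Given all the $a_h$, the choice of $b$ gives $o=o_0$ with probability at most $(2/R)^{d-1}$.

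Sum over $x'$ and over the at most $(2R)^{d-1}$ values of $o_0$. This bounds the probability of (B2) by $2\cdot4^{d-1}K^2RT/W$. Adding the bound for (B1) proves the lemma. $\square$

**Lemma 8.** *In a descent of cost at most $T$, the two endpoints of every jump lie in a common spoiled block.*

*Proof.* We use induction along the descent. Consider a jump $(x,x')$. Let $\beta^+$ be the lowest block containing both endpoints, and let $\beta$ be its child containing $x$. If $\beta$ is bad, then $\beta^+$ is spoiled and we are done. Assume that $\beta$ is not bad.

Since (B1) fails, $x$ is in the core of $\beta$. Take the maximal stretch of the descent that ends at $x$ and stays in this core, and let $x_0$ be its first vertex. The stretch is also a greedy path in the subgraph induced by the tube vertices of the core. Since (B2) fails, $x_0$ is in neither the first nor the last cell of the core.

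Cell 0 belongs to no core, so $x_0$ has a predecessor $x_{-1}$ in the descent. This predecessor is outside the core, which makes $(x_{-1},x_0)$ a jump. Since (B1) fails, $x_{-1}$ is outside $\beta$.

By induction, a spoiled block contains $x_{-1}$ and $x_0$. This block meets $\beta$ but is not contained in it. It is therefore a proper ancestor of $\beta$, so it contains $\beta^+$, and with it $x$ and $x'$. $\square$

*Proof of Theorem 4.* Take $d=\lceil1/\epsilon\rceil+1$ and $Y=1$. Then $W$ and $\ell$ are $\Theta(\sqrt n)$ and $R=O(n^{\epsilon/2})$, so $\ell\ge R$. Set
$$T=\frac{W}{8\cdot4^d\,kwK^2R}\le T_0 .$$
Since $wK^2=O(n^{\epsilon/3})$, we have $T=\Omega(n^{1/2-5\epsilon/6})$.

A cell has $k$ proper ancestors, each with $w$ children. By Lemma 7, it lies in a spoiled block with probability at most $1/8$. Let $x^*$ be in cell $J=\Theta(\ell/R)$. By Markov's inequality, with probability at least $3/4$, at least half of the cells $0,\dots,J-1$ lie in no spoiled block. Fix an outcome for which this event and that of Lemma 6 both hold.

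If the cost is at most $T$, the search follows a descent of cost at most $T$. Skipping a cell requires a jump over it. So by Lemma 8, the descent visits each of the cells $0,\dots,J-1$ that lies in no spoiled block. The cost is then at least $J/2$. In all cases, the cost is at least $\min\{T,J/2\}\ge n^{1/2-\epsilon}$. $\square$

#### 3.3.3 Number of Hops

Here we bound the total progress that long edges can offer. The count adapts the potential argument of Bodwin and Hoppenworth [16] for hopsets.

*Proof of Theorem 5.* Take $Y=2^{d+5}KD$ and $\sigma=Y^{1/(d-2)}$. Since $d/(d-2)\le3$,
$$\frac{n}{W\sigma}=\Theta\Big(\sqrt{n/Y^{d/(d-2)}}\Big)=\Omega\big(n^{\epsilon}K^{-3/2}H\big)=\Omega(n^{\epsilon/2}H).$$
Hence $\ell=\Theta(n/W)$ and $\ell/\sigma=\Omega(n^{\epsilon/2}H)$. Also $R^{d-1}=\Theta(\ell\sigma^{d-2})$, so $(\ell/R)^{d-1}=\Theta((\ell/\sigma)^{d-2})$ tends to infinity. Thus $\ell\ge R$, as required.

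The *advance* of a right-half edge from $(t,y)$ to $(t',y')$ is $r=t'-t$. Call the edge *long* if $r\ge\sigma$. Let $S$ be the total advance of the long edges with both ends in $\Gamma$. By Lemma 2(2), a long edge contributes to $\mathbb E[S]$ at most
$$\frac{Kr}{W\min\{r,R\}^{d-1}}\le\frac KW\max\Big\{\sigma^{2-d},\frac\ell W\Big\}\le\frac K{WY},$$
where we used $\ell/W\le n/W^2\le1/Y$. There are at most $nD$ edges, so (1) gives
$$\mathbb E[S]\le\frac{n}{2^{d+5}W}\le\frac\ell{16}.$$

With probability at least $3/4$, we therefore have $S\le\ell/4$. A descent starts at $t\le R/2\le\ell/2$ and ends at $t=\ell$. When $S\le\ell/4$, every descent thus has at least $\ell/(4\sigma)\ge H$ edges.

For (a), take such an outcome, its far query and the entry point $(1,b)$. As in Lemma 6, every hop explores the leader, so the search follows a descent. For (b), take an outcome that also satisfies Lemma 6, and note that $T_0\ge\sqrt{nD}/(8\sqrt K)\ge n^{-\epsilon}\sqrt{nD}$. $\square$

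**Remark (the $\alpha$-CG).** If the maximum out-degree is at most $D$, both alternatives in Theorem 5(b) give at least $H$ hops. Take $d=3$ and $D=\log^2n$, and rename $\epsilon$. On a 3-dimensional set, the $\alpha$-CG then needs $n^{1/2-\epsilon}$ hops in the worst case, from every entry point. The second guarantee of [1, Theorem 3] bounds the time to reach an ANN, but it does not hold for the running time of Algorithm 1.

**Remark (early stopping).** The point $x^*$ is the exact NN of the far query and the second nearest neighbor of the near query. Left alone, the search finds it. Our proofs count only the work done until then, so a stopping rule can avoid that work only by missing this neighbor.

## 4 Convergent Graphs with Matching Termination Bounds

### 4.1 The Overall Framework

**Theorem 9.** *Let $P$ be a $d$-dimensional set of $n$ points, where $d\ge2$. The following bounds hold for all entry points and all queries.*

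1. *In any metric space, $P$ has an $(\alpha,\tau)$-convergent PG with $\tilde O(n^{2-2/d})$ edges on which greedy routing stops within $O(\log n)$ hops.*
2. *If $P\subset\mathbb R^m$, $d>2$ and $1\le D\le n^{1-2/d}$, then $P$ has an $(\alpha,\tau)$-convergent PG with $\tilde O(nD)$ edges on which greedy routing stops within $\tilde O\big(\sqrt{n/D^{d/(d-2)}}\big)$ hops.*
3. *If $P\subset\mathbb R^m$, one can add at most one out-edge per vertex to the $\alpha$-CG so that, for every $L$, beam search stops within $O(L\sqrt n\log n)$ hops and has cost $\tilde O(L\sqrt n)$.*

A set of dimension below 2 is also 2-dimensional, so part 1 covers it with $\tilde O(n)$ edges.

We start from a convergent graph with small separators and cut it into pieces. Edges added inside a piece prevent the search from staying there for long. Random edges limit the number of separator vertices it visits.

**The base graph.** We use a variant of the net-based graph of [5]. Order $P$ by farthest-point traversal [20]. Let $r_v$ be the distance from $v$ to the earlier points, with $r_v=\Delta$ for the first point. Then $1\le r_v\le\Delta$, and $\delta(u,v)\ge\min\{r_u,r_v\}$ for $u\ne v$. For $0<r\le\Delta$, every point is at distance less than $r$ from some $v$ with $r_v\ge r$.

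Put $\kappa=2(\alpha+1)\tau$. Let $G_0$ join distinct $u$ and $v$, in both directions, when $\delta(u,v)\le\kappa\max\{r_u,r_v\}$. By Definition 3, a point $u$ has $O(1)$ neighbors $v$ with $r_v\ge r_u$ in each dyadic range of $r_v$. So $G_0$ has $O(n\log\Delta)$ edges.

To see that $G_0$ is convergent, let $p,u$ be distinct and non-adjacent, at distance $x>\kappa$. Choose $v$ with $r_v\ge x/(2\alpha)>\delta(u,v)$. Then $v\ne p$ and $\delta(p,v)<(2\alpha+1)r_v\le\kappa r_v$, so $v$ is a neighbor of $p$. Moreover,
$$\alpha\,\delta(u,v)+(\alpha+1)\tau<x/2+\kappa/2<x.$$

### 4.2 Removing Long Induced Paths

Write $\nu=1-1/d$. The next proof follows the random-radius separator argument of Har-Peled [18].

**Lemma 10.** *Every $U\subseteq P$ of size $N$ has a partition into $U_1,U_2,S$ such that no edge of $G_0$ joins $U_1$ to $U_2$, $|U_1|,|U_2|\le(1-\Omega(1))N$, and $|S|=O(N^\nu\log\Delta)$.*

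*Proof.* Let $C_1=4^dC_0$. If $N\le2C_1$, take $S=U$. Otherwise, let $B(o,r)$ be a smallest ball centered in $U$ that contains at least $N/(2C_1)$ points of $U$. Note that $r\ge1$. The set $U\cap B(o,2r)$ is covered by at most $C_1$ balls of radius $r/2$ centered in $U$. By minimality of $r$, it has at most $N/2$ points.

Choose $\xi$ uniformly in $[r,2r]$, and let
$$S=\{v\in U:|\delta(o,v)-\xi|\le\kappa r_v\}.$$
Let $U_1$ and $U_2$ be the remaining points inside and outside $B(o,\xi)$. Both satisfy the size bound. If an edge leaves this ball, its endpoint with the larger $r_v$ belongs to $S$.

Consider the points with $r_v\in[2^ir,2^{i+1}r)$ that can belong to $S$. They lie in $B(o,2r+\kappa2^{i+1}r)$ and have pairwise distances at least $2^ir$. For each of the $O(\log\Delta)$ relevant values $i\ge0$, there are $O(1)$ of them. For $i<0$, there are at most $\min\{N,O(2^{-id})\}$, and each is in $S$ with probability $O(2^i)$. Summing gives $\mathbb E|S|=O(N^\nu+\log\Delta)$. $\square$

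The next step is a form of nested dissection [17].

**Lemma 11.** *For every $U_0\subseteq P$ of size $N$, there is an undirected supergraph of $G_0[U_0]$ on the same vertices, with $\tilde O(N^{2\nu})$ edges, in which every induced path has $O(\log n)$ vertices.*

*Proof.* Order any set $U$ recursively by Lemma 10, listing $U_1$, then $U_2$, then $S$. A prefix splits at most one of $U_1$ and $U_2$. So the edges of $G_0[U]$ leaving a prefix are covered by the separators along one branch of the recursion, whose size bounds form a geometric series. An interval is a difference of two prefixes. Hence the edges leaving any interval are covered by at most $\chi|U|^\nu$ vertices, where $1\le\chi=O(\log\Delta)$.

*Construction.* We build a binary tree whose nodes are pairs $(U,M)$ with $M\subseteq U$. The root is $(U_0,\emptyset)$. If $|U|\le(16\chi\log n)^d$, the node is a leaf with *bag* $U$.

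Otherwise, take an interval $I$ of $\lfloor|U|/2\rfloor$ points that contains exactly $\lfloor|M|/2\rfloor$ points of $M$. To see that one exists, slide the interval along the order. Its count changes by at most one per step, and the first and last counts sum to $|M|$ or $|M|-1$. Let $S$ cover the edges between $I$ and $U\setminus I$. The node has bag $M\cup S$ and children
$$\big(I\cup S,\ (M\cap I)\cup S\big)\quad\text{and}\quad\big((U\setminus I)\cup S,\ (M\setminus I)\cup S\big).$$

Every edge of $G_0[U]$ lies within the first set of some child. A vertex of $M\cup S$ is in the bag of every child that contains it, and every other vertex goes to exactly one child. By induction, every edge lies in a bag, and the bags containing a vertex form a subtree. Our supergraph makes every bag a clique.

*Size.* The first set of a child has size at most
$$\frac{|U|}2+2\chi|U|^\nu\le\frac{|U|}{2}\Big(1+\frac1{4\log n}\Big).$$
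So the depth is at most $2\log n$, and $|U|\le2N/2^j$ at depth $j$. The largest size $\mu_j$ of a set $M$ at depth $j$ satisfies
$$\mu_{j+1}\le\mu_j/2+2\chi(2N/2^j)^\nu.$$
Since $\nu<1$, this gives $\mu_j=O(\chi(N/2^j)^\nu)$.

The internal bags at depth $j$ therefore contribute $O(2^j\chi^2(N/2^j)^{2\nu})$ edges. This is $O(\chi^2N^{2\nu})$, because $2\nu\ge1$. There are $O(N)$ leaves, each with $\tilde O(1)$ edges.

*Induced paths.* Let $u_1,\dots,u_h$ be an induced path, and let $\mathcal T_i$ be the subtree of $u_i$. Take a tree path $\Pi$ from $\mathcal T_1$ to $\mathcal T_h$. For $1<i<h$, the subtrees $\bigcup_{j<i}\mathcal T_j$ and $\bigcup_{j>i}\mathcal T_j$ are disjoint. Both $\Pi$ and $\mathcal T_i$ meet both of them, and so contain the shortest tree path between them. Thus $\Pi$ meets every $\mathcal T_i$. A clique contains at most two vertices of an induced path, so $h\le2|\Pi|=O(\log n)$. $\square$

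### 4.3 Adding Random Edges

The following lemma stores Aldous's random warm start [13] in the graph. A union bound makes it work for all queries at once.

**Lemma 12.** *Let $G$ be a PG on $P\subset\mathbb R^m$, let $X\subseteq P$, and let $a\ge1$ be an integer. One can give each vertex of $X$ at most $a$ extra out-edges into $X$ so that every beam search, with any queue size $L$, has $O\big(L(\sqrt{|X|/a}+1)\log n\big)$ hop vertices in $X$.*

*Proof.* Choose the heads of the new edges independently and uniformly from $X$, discarding loops and repetitions. Fix $q$, $s$ and $L\le n$, and put $\xi=\lceil\sqrt{|X|/a}\rceil$. We may assume $|X|>L+\xi$. Let $X^*$ be the $L+\xi$ best points of $X$.

Reveal the new edges of a vertex when it is explored. While fewer than $L$ points of $X^*$ are evaluated, a hop in $X$ evaluates a new one with probability at least
$$1-(1-\xi/|X|)^a\ \ge\ \tfrac12\min\{1,\xi a/|X|\}\ \ge\ \frac1{2\xi}.$$
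Each of these $L$ waits therefore takes at most $\lceil2C\xi\ln n\rceil$ hops in $X$, except with probability $n^{-C}$.

Once $L$ points of $X^*$ are evaluated, everything in the queue is at least as good as some point of $X^*$. All later hop vertices in $X$ then lie in $X^*$, so there are at most $L+\xi$ of them.

The search depends on $q$ only through the order it induces on $P$. That order is determined by the face containing $q$ in the arrangement of the $\binom n2$ bisectors, and there are $O(n^{2m})$ faces. A union bound over the faces, $s$, $L$ and the waits succeeds with $C=2m+4$. $\square$

*Proof of Theorem 9.* If greedy routing visits $u_1,u_2,\dots$, there is no edge $(u_i,u_j)$ with $j\ge i+2$, because $u_j$ would have been preferred to $u_{i+1}$. In an undirected graph, the route is thus an induced path. Part 1 follows from Lemma 11 with $U_0=P$.

For part 2, put $\rho=D^{d/(d-2)}$. Apply Lemma 10 recursively to every part with more than $\rho$ points, as in [19]. Let $X$ be the union of the separators, and call the final parts *pieces*. When a part of size $N$ is split, charge $O(N^{-1/d}\log\Delta)$ to each of its points. The charges to one point form a geometric series, so $|X|=\tilde O(n\rho^{-1/d})$.

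Add to $G_0$ the graph of Lemma 11 for each piece. This takes $\tilde O(n\rho^{1-2/d})=\tilde O(nD)$ edges. If $X\ne\emptyset$, apply Lemma 12 with $a=\lceil nD/|X|\rceil$, which adds at most $2nD$ edges. We have
$$|X|/a\le|X|^2/(nD)=\tilde O(n/\rho).$$
So greedy routing visits $\tilde O(\sqrt{n/\rho})$ vertices of $X$. Each maximal stretch of the route outside $X$ is an induced path in one piece, and has $O(\log n)$ vertices. This proves part 2. The graphs of parts 1 and 2 contain $G_0$, so they are convergent.

For part 3, apply Lemma 12 to the $\alpha$-CG with $X=P$ and $a=1$. The maximum out-degree remains $O(\log\Delta)$. $\square$

### 4.4 Discussions

**Hops and cost.** The graphs in Theorem 9(1) and (2) may have vertices of large out-degree, and those statements bound only the hops. Theorem 4 shows that few hops cannot always be combined with low cost.

**Scope of the lower bounds.** The ambient dimension is a large constant, and the distances compared by the search are very close to one another. The results concern the worst case and make no prediction about benchmark data. They do not cover auxiliary vertices, other search procedures, or graphs that are accurate only from one designated entry point. They are consistent with budgeted search [5], which keeps its approximation ratio on our instances.

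## 5 Related Work

**PG-based methods.** Indyk and Xu [4] give instances that are hard for several practical constructions. Lu and Tao [5] prove size lower bounds in non-Euclidean doubling metrics. Diwan et al. [7] show that navigability can require average degree $n^{1/2-\epsilon}$ in dimension $O(\log n)$. Daliri et al. [8] rule out sublinear graph-based ANN search on worst-case Euclidean inputs, with a weaker bound in dimension $O(\log n)$. The dimension must grow in [7, 8], since sparse graphs reach an ANN quickly in constant dimension. Our bounds hold in that remaining regime, and concern the time to stop.

Other work changes the search procedure. Giliberti et al. [10] remove the dependence on the aspect ratio. Conroy et al. [9] reach any query $q\in P$ in $O(m\log n)$ steps by allowing moves away from it. Distance-based stopping rules for beam search are studied in [11, 12].

**Additional directions.** The $\sqrt n$ threshold is familiar from black-box local search [13–15]. Hiding a descending path, and reserving some coordinates to record progress along it, are ideas from that literature. Its lower bounds are information-theoretic and do not apply here, because $m+1$ suitable distances determine a query in $\mathbb R^m$. Lemmas 7 and 8 instead exploit the limited memory of the search.

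Bodwin and Hoppenworth [16] prove a $\tilde\Omega(\sqrt n)$ hop bound for exact hopsets of linear size. They are free to choose a weighted graph and its shortest paths. Our routes must arise from Euclidean distance orders on a set of prescribed intrinsic dimension, and that dimension enters the trade-off.

## 6 Conclusions

Greedy routing on the $\alpha$-CG stops quickly on queries close to the data. In constant-dimensional Euclidean space with polynomial aspect ratio, allowing either arbitrary queries or a second queue slot raises the best worst-case running time of admissible PGs to $\sqrt n$, up to a factor $n^{\epsilon}$. For greedy routing, we also determined to the same accuracy how extra edges reduce the number of hops.

Two questions remain open. One is the smallest ambient dimension in which a polynomial lower bound holds. The other is whether Theorem 4, which uses intrinsic dimension $O(1/\epsilon)$, already holds for 3-dimensional data. Theorem 5 shows that it does for graphs of near-linear size.

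## References

[1] B. Li, X. Yan, S. Lu. Fast-convergent proximity graphs for approximate nearest neighbor search. *Proc. ACM Manag. Data* 4(1), 2026. arXiv:2510.05975.

[2] Y. Malkov, D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.

[3] S. J. Subramanya et al. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.

[4] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. *NeurIPS*, 2023.

[5] S. Lu, Y. Tao. Proximity graphs for similarity search: Fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732.

[6] Y. Peng, B. Choi, T. N. Chan, J. Yang, J. Xu. Efficient approximate nearest neighbor search in multi-dimensional databases. *Proc. ACM Manag. Data*, 2023.

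[7] H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: Constructions and limits. *NeurIPS*, 2024.

[8] M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco, T. Suel. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133.

[9] J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco, J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667.

[10] J. Giliberti, S. Har-Peled, J. Sauer, A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633.

[11] Y. Al-Jazzazi et al. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. 2025.

[12] V. Agrawal, K. Shiragur. Variants of beam search for DiskANN. arXiv:2611.26609.

[13] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

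[14] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

[15] S. Zhang. New upper and lower bounds for randomized and quantum local search. *STOC*, 2006.

[16] G. Bodwin, G. Hoppenworth. Folklore sampling is optimal for exact hopsets: Confirming the $\sqrt n$ barrier. *FOCS*, 2023.

[17] R. Lipton, D. Rose, R. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 1979.

[18] S. Har-Peled. A simple proof of the existence of a planar separator. arXiv preprint, 2011.

[19] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.*, 1987.

[20] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

[21] A. C. Yao, F. F. Yao. A general approach to $d$-dimensional geometric queries. *STOC*, 1985.
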